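# Exact Worst-Case Rates of Pointwise Strong Consistency of the Nearest Neighbor Density Estimator for Negatively Dependent Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Yu's nearest neighbor estimator for a negatively dependent sequence whose common density is positive and Hölder of order $\beta\in(0,2)$ at a given point. For any numbers of neighbors $m_n=o(n)$ and any bounded positive $\tau_n$, we give a necessary and sufficient condition for the error to be $o(\tau_n)$ almost surely for all such sequences. When the bias is negligible and $m_n$ is not too small, we find the exact worst-case upper limit of the error. A suitable number of neighbors gives the rate $(\ln\ln n/n)^{\beta/(2\beta+2)}$, and we prove that no estimator has a better worst-case rate or constant.

## 1. Introduction and Lemmas

Let $X_1,X_2,\dots$ have a common density $f$ and distribution function $F$, and fix $x\in\mathbb R$. Yu [1] estimates $f(x)$ from the $m$ nearest observations on each side of $x$. Write $X_{(1)}\le\dots\le X_{(n)}$ for the order statistics and $K_n=\#\{i\le n:X_i\le x\}$. The estimator is
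$$
f_{n,m}(x)=\begin{cases}\dfrac{2m}{n\,(X_{(K_n+m)}-X_{(K_n-m+1)})}&\text{if } m\le K_n\le n-m,\\[2mm]0&\text{otherwise.}\end{cases}\tag{1.1}
$$
For a given sequence of positive integers $m_n$ we put $f_n=f_{n,m_n}$. For negatively dependent samples and $f$ Lipschitz at $x$, Zeng and Wu [2, Theorem 2.2] obtained $f_n(x)-f(x)=o(\tau_n)$ a.s. under
$$
\tau_n\to0,\qquad \frac{m_n}{n\tau_n}\to0,\qquad \frac{\tau_n^2m_n^2}{n\ln n}\to\infty.\tag{1.2}
$$
Their argument also needs $f(x)>0$; see Remark 2.6. Conditions (1.2) allow exactly the rates slower than $(\ln n/n)^{1/4}$.

Nearest neighbor density estimation goes back to Loftsgaarden and Quesenberry [3]. For independent samples, see Moore and Yackel [4] for consistency and Hall [5] for iterated logarithm laws for density estimators. The estimator of [3] was treated by Yang [6] for negatively associated samples, by Wang and Hu [7] for widely orthant dependent samples, and by Wang and Wu [8] for $m$-extended negatively dependent samples. Ba et al. [9] give recent uniform rates for kernel estimators. To our knowledge, the strong rates in these works on dependent samples rest on deviation bounds of order at least $(\ln n/n)^{1/2}$ and come without matching lower bounds.

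We determine what is true at a point where $f$ is positive and Hölder of order $\beta\in(0,2)$. Theorem 2.1 replaces (1.2) by a necessary and sufficient condition. Theorem 2.2 shows that the correct logarithmic factor lies between $\ln\ln n$ and $\ln n$ in order, and depends on how many distinguishable values the ratio $m_n/n$ takes. Theorem 2.3 gives a choice of $m_n$ for which, when $f$ is Lipschitz at $x$ with a known constant $M$, the error is almost surely at most
$$
(1+o(1))\left(\frac{8M^2F(x)(1-F(x))\ln\ln n}{n}\right)^{1/4}.
$$
It also shows that no estimator achieves a smaller constant for all negatively dependent sequences. The sequences built for the lower bounds are not claimed to be stationary or negatively associated.

Several tools are classical. The upper bounds use dyadic chaining. Our constructions rest on the rearrangement inequality of Lorentz [10] and Tchen [11]. The lower bound for arbitrary estimators uses Assouad's averaging over signs [12] and the extremal function $(1-|t|^\beta)_+$ of Korostelev [13] and Donoho [14]. That an iterated logarithm can be unavoidable for every procedure goes back to Farrell [15].

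We now give the definitions and lemmas.

**Definition 1.1** (see [16]). A sequence $\{X_n\}$ is *negatively dependent* (ND) if, for every finite index set $B$ and all real $t_i$,
$$
P(X_i\le t_i,\ i\in B)\le\prod_{i\in B}P(X_i\le t_i),\qquad P(X_i>t_i,\ i\in B)\le\prod_{i\in B}P(X_i>t_i).
$$
A sequence or vector is *uniform ND* if, in addition, each term is uniform on $[0,1]$.

Nondecreasing transformations of the terms preserve ND, and so does concatenation of independent ND vectors.

**Definition 1.2.** For $0<\beta<2$ and $M>0$, let $\mathcal H(\beta,M)$ be the class of densities with $f(x)>0$ such that
$$
|f(x+t)-f(x)-dt|\le M|t|^\beta\quad\text{for all sufficiently small }|t|.
$$
Here $d$ is a constant depending on $f$, and $d=0$ if $\beta\le1$.

**Definition 1.3.** The *level* of $n$ is $k(n)=\lfloor\log_2n\rfloor$. The *cell* of a pair $(n,m)$ is
$$
(k,j)=\big(k(n),\ \lfloor2^{k(n)/2}m/n\rfloor\big).
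$$
Given $\{m_n\}$, we write $n\in C$ if $(n,m_n)$ has cell $C$. Sums over $C$ run over the cells that occur.

Throughout, $u=F(x)\in(0,1)$, $\sigma=\sqrt{u(1-u)}\le1/2$ and $p=m/n$. If $\{X_i\}$ is ND with density in $\mathcal H(\beta,M)$, then $U_i=F(X_i)$ is uniform ND and $K_n=\#\{i\le n:U_i\le u\}$. Conversely, $X_i=F^{-1}(U_i)$ turns a uniform ND sequence into an ND sequence with density $f$. Put
$$
V^+=U_{(K_n+m)},\qquad V^-=U_{(K_n-m+1)},\qquad R=R_{n,m}=\frac{V^+-V^-}{2p}-1,
$$
with $R=+\infty$ unless $m\le K_n\le n-m$.

Let $D_n(t)=\sum_{i\le n}(1\{U_i\le t\}-t)$. The summands have nonpositive covariances, so $\operatorname{Var}D_n(t)\le n/4$. The moment generating function of a sum of ND variables is at most that of the corresponding independent sum [16]. Hence the Bernstein and Hoeffding inequalities hold:
$$
P(|D_n(t)|>z)\le2\exp\Big\{-\frac{z^2}{2(nt(1-t)+z/3)}\Big\},\qquad P(|D_{n+h}(t)-D_n(t)|>z)\le2e^{-2z^2/h}.\tag{1.3}
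$$

**Lemma 1.4.** *For $0<\eta<1$ there are $c,\rho>0$, depending only on $u$ and $\eta$, such that for every uniform ND sequence, $|t-u|\le\rho$ and $1\le\lambda\le\rho2^{k/2}$,*
$$
P\Big(\max_{k(n)=k}\frac{|D_n(t)|}{\sqrt n}>(1+2\eta)\sigma\lambda\Big)\le c\,e^{-(1+\eta)\lambda^2/2}.
$$

*Proof.* Let $c_0=\sum_{r\ge0}\sqrt{(r+1)2^{-r}}$. Choose an integer $s$ with $c_02^{-s/2}\le\eta\sigma$, and let $\rho=\min(2^{-s/2},\eta\sigma^2/2)$. Then $k\ge s$. Split $[2^k,2^{k+1})$ into $2^s$ intervals of length $h=2^{k-s}$, and let $n_0$ be the left endpoint of one of them. By Bernstein's inequality,
$$
P\big(|D_{n_0}(t)|>(1+\eta)\sigma\lambda\sqrt{n_0}\big)\le2e^{-(1+\eta)\lambda^2/2}.
$$

The interval $(n_0,n_0+h]$ has $2^r$ dyadic subintervals of length $h2^{-r}$. By Hoeffding's inequality, the increment of $D_\cdot(t)$ over each of them is at most $\lambda\sqrt{(r+1)h2^{-r}}$ in absolute value, for all $r$, except with probability at most $\sum_{r\ge0}(2e^{-2\lambda^2})^{r+1}\le4e^{-2\lambda^2}$. Each interval $(n_0,n]$ with $n\le n_0+h$ is a disjoint union of such subintervals, at most one of each length. So outside the exceptional event,
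$$
|D_n(t)-D_{n_0}(t)|\le c_0\lambda\sqrt h\le\eta\sigma\lambda\sqrt n.
$$
Summing the probabilities over the $2^s$ intervals proves the lemma. $\square$

**Lemma 1.5.** *Let $\mathcal A$ be a set of pairs $(n,m)$ with $1\le m\le n$, and let $\lambda>0$ be a function on $\mathcal A$. All limits are taken as $n\to\infty$ along $\mathcal A$. Suppose that $p\to0$, $\lambda/\sqrt n\to0$ and*
$$
\sum_Ce^{-\lambda_C^2/2}<\infty,\tag{1.4}
$$
*where $\lambda_C$ is the minimum of $\lambda$ over the pairs in $\mathcal A$ with cell $C$.*

*(a) For every uniform ND sequence, almost surely,*
$$
\limsup\frac{m|R|}{\lambda\sqrt n}\le\sigma,\qquad V^\pm=u\pm p+O(\lambda/\sqrt n).
$$

*(b) Suppose also that $\lambda\sqrt n/m\to0$. For every ND sequence with density $f\in\mathcal H(\beta,M)$, almost surely,*
$$
f_{n,m}(x)=\frac{\bar f}{1+R},\qquad|\bar f-f(x)|\le(1+o(1))\frac M{\beta+1}\Big(\frac p{f(x)}\Big)^\beta+o\Big(\frac{\lambda\sqrt n}m\Big),\tag{1.5}
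$$
*where $\bar f$ is the mean of $f$ between the two order statistics in (1.1). Consequently*
$$
|f_{n,m}(x)-f(x)|\le(1+o(1))\Big\{\sigma f(x)\frac{\lambda\sqrt n}m+\frac M{\beta+1}\Big(\frac p{f(x)}\Big)^\beta\Big\}.\tag{1.6}
$$

*Proof.* (a) By (1.4), $\lambda_C\to\infty$. Fix $0<\eta<1/3$. For $C=(k,j)$, consider the points of $2^{-k/2}\mathbb Z$ within distance $6\lambda_C2^{-k/2}$ of the three centers $u$ and $u\pm j2^{-k/2}$. There are $O(\lambda_C)$ such points, and they tend to $u$ uniformly as $k\to\infty$. Also $\sum_C\lambda_Ce^{-(1+\eta)\lambda_C^2/2}<\infty$. By Lemma 1.4 and the Borel–Cantelli lemma, almost surely for all but finitely many $C$, we have $|D_n|\le(1+2\eta)\sigma\lambda_C\sqrt n$ at all these points and for all $n$ of level $k$.

By monotonicity of the empirical distribution function, passing to a point between two grid points costs at most $n2^{-k/2}\le\sqrt{2n}$. So eventually
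$$
|D_n(t)|/n\le\epsilon:=(1+3\eta)\sigma\lambda_C/\sqrt n
$$
for all $t$ within $5\lambda_C2^{-k/2}$ of the centers. Note that $\epsilon\le\lambda_C2^{-k/2}$.

Let $(n,m)\in\mathcal A$ have cell $C$. Then $|K_n/n-u|\le\epsilon$, so eventually $m\le K_n\le n-m$. Let $i$ be $K_n+m$ or $K_n-m+1$. The preceding bound holds on $[i/n-2\epsilon,\,i/n+\epsilon]$. Thus the empirical distribution function is at least $i/n$ at $i/n+\epsilon$, and is less than $i/n$ to the left of $i/n-\epsilon$. Hence $|U_{(i)}-i/n|\le\epsilon$. This gives the statement on $V^\pm$, and also $p|R|\le\epsilon+1/(2n)$. Let $\eta\downarrow0$.

(b) The identity in (1.5) follows from the definitions. Write the two order statistics as $x+h_\pm$, so that $F(x+h_\pm)=V^\pm$. By (a), $R\to0$ and $h_\pm\sim\pm p/f(x)$. Definition 1.2 gives
$$
|\bar f-f(x)|\le\tfrac12|d|\,|h_++h_-|+\frac M{\beta+1}\max|h_\pm|^\beta.
$$
If $d\ne0$, then $\beta>1$ and $f(x)h_\pm=V^\pm-u+O(p^2)$. In that case
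$$
h_++h_-=O(\lambda/\sqrt n+p^2)=o(\lambda\sqrt n/m+p^\beta).
$$
This proves (1.5), and (1.6) follows by (a). $\square$

The remaining lemmas construct ND sequences. Let $Y^1,\dots,Y^N$ be random vectors in $[0,1]^\nu$ on one probability space, and let $G$ be an event. Sorting the $N$ values in each coordinate gives vectors $Y^{(1)}\le\dots\le Y^{(N)}$. We call the measures
$$
\Delta^+=\sum_jP(G,\,Y^j\in\cdot\,),\qquad\Delta^-=\sum_jP(G,\,Y^{(j)}\in\cdot\,)
$$
a *rearrangement pair*. We write $\mathrm{Leb}$ for Lebesgue measure on $[0,1]^\nu$.

**Lemma 1.6.** *Let $(\Delta_r^+,\Delta_r^-)$ be finitely many rearrangement pairs, and let $q>0$ satisfy $q\sum_r\Delta_r^-\le\mathrm{Leb}$. Then*
$$
\mu=\mathrm{Leb}+q\sum_r(\Delta_r^+-\Delta_r^-)
$$
*is the law of a uniform ND vector, and $\mu\ge q\sum_r\Delta_r^+$.*

*Proof.* The last inequality is clear, so $\mu\ge0$. The two measures of a pair have the same one-dimensional marginals. Hence $\mu$ is a probability measure with uniform marginals. For $t\in\mathbb R^\nu$,
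$$
\#\{j:Y^j\le t\}\le\min_i\#\{j:Y_i^j\le t_i\}=\#\{j:Y^{(j)}\le t\},
$$
and the same holds with $>$ in every coordinate. Thus $\mu\le\mathrm{Leb}$ on every lower and every upper orthant. $\square$

Define the tent function
$$
\Lambda(t)=\min\Big(\frac tu,\frac{1-t}{1-u}\Big),\qquad\text{so that}\qquad\int_0^1\Lambda'=0,\quad\int_0^1(\Lambda')^2=\sigma^{-2}.\tag{1.7}
$$
For $0<\delta<\min(u,1-u)$, the maps $T_\pm(t)=t\pm\delta\Lambda(t)$ are increasing bijections of $[0,1]$. Maps act on vectors coordinatewise. Let $Y$ be uniform on $[0,1]^\nu$, and let $w_\pm$ be the density of $T_\pm Y$. Then $\ln w_\pm(T_\pm Y)=-\sum_i\ln(1\pm\delta\Lambda'(Y_i))$. By (1.7), as $\delta\to0$,
$$
\mathbb E\ln w_\pm(T_\pm Y)=(1+o(1))\frac{\nu\delta^2}{2\sigma^2},\qquad\operatorname{Var}\ln w_\pm(T_\pm Y)=O(\nu\delta^2).\tag{1.8}
$$

**Lemma 1.7.** *Let $J_1^\pm,\dots,J_N^\pm$ be $2N$ disjoint subintervals of $[0,1]$. Let $S_j$ equal $T_+$ on $J_j^+$, $T_-$ on $J_j^-$, and the identity elsewhere. Let $0<q\le1/(2N)$ and*
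$$
G=\{w_+(T_+Y)\le1/(4q),\ w_-(T_-Y)\le1/(4q)\}.
$$
*Let $I\in\{0,\dots,N\}$ be a label independent of $Y$, with $P(I=j)=q$ for $j\ge1$. Then, on an extension of the probability space, there is a uniform ND vector that equals $S_IY$ on $G\cap\{I\ge1\}$.*

*Proof.* Let $S_{N+1}$ be the identity on $\bigcup J_j^+$ and $T_+$ elsewhere. Let $S_{N+2}$ be the identity on $\bigcup J_j^-$ and $T_-$ elsewhere. Sorting $S_1Y,\dots,S_{N+2}Y$ gives $T_-Y$, then $N$ copies of $Y$, then $T_+Y$. For this rearrangement pair, $q\Delta^-$ has density at most $Nq+\frac14+\frac14\le1$.

Lemma 1.6 gives a uniform ND law $\mu\ge q\sum_{j\le N}P(G,S_jY\in\cdot\,)$. Off the event $G\cap\{I\ge1\}$, draw the vector from the normalized difference of these two measures. $\square$

The next lemma is a converse to Lemma 1.5(a).

**Lemma 1.8.** *Suppose that $m_n/n\to0$, $\lambda_n\to\infty$, and $\lambda_n\le m_n/\sqrt n$ for large $n$. Put $\lambda_C=\min_{n\in C}\lambda_n$. If $\sum_Ce^{-\lambda_C^2/2}=\infty$, there is a uniform ND sequence with*
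$$
\limsup_{n\to\infty}\frac{m_nR_{n,m_n}}{\lambda_n\sqrt n}\ge\sigma\quad\text{a.s.}
$$

*Proof.* Fix $0<\eta<1/5$ and a positive integer $b$ with $(1-2^{-b})2^{-1/b}>1-\eta$. Put $t_s=2^{s/b}$. In each cell choose a representative $n$ with $\lambda_n=\lambda_C$. We discard finitely many cells whenever necessary.

*Step 1: selection of cells.* Let $A(s,l)$ be the number of representatives $n\in[t_s,t_{s+1})$ with $\lfloor\lambda_n\rfloor=l$. Put $q_l=\frac14e^{-(1-\eta)l^2/2}$. We have $\sum_{s,l}A(s,l)e^{-l^2/2}=\infty$, and
$$
\sum_lA(s,l)e^{-l^2/2}\le\max_l\frac{A(s,l)q_l}l\cdot\sum_{l\ge1}4l\,e^{-\eta l^2/2}.
$$
For each $s$ having a representative, let $l=l(s)$ attain the maximum. Then $l(s)\to\infty$ and $\sum_sA(s,l)q_l/l=\infty$. Restrict $s$ to one residue class modulo $b^2$ on which this series diverges. The blocks
$$
B_s=\{i\in\mathbb N:2^{-b}t_s<i\le t_s\}
$$
are then disjoint. For large $s$ and $n\in[t_s,t_{s+1})$, we have $|B_s|\ge(1-\eta)n$.

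The cells $(k,j)$ counted by $A(s,l)$ have the same level $k$. At least $A(s,l)/(2l)$ of them have $j$ in a common residue class modulo $2l$. Keep
$$
N_s=\min\{\lceil A(s,l)/(2l)\rceil,\ \lfloor1/(2q_l)\rfloor\}
$$
of these. Since $\lfloor1/(2q_l)\rfloor q_l\ge1/4$,
$$
N_sq_{l(s)}\le\tfrac12,\qquad\sum_sN_sq_{l(s)}=\infty.\tag{1.9}
$$

*Step 2: the law of one block.* Put $\delta=(1-\eta)\sigma l/\sqrt{t_s}$. To a kept representative $n$, with $p=m_n/n$, attach the intervals
$$
J^+=(u+p-\delta,\,u+p+\delta],\qquad J^-=[u-p-\delta,\,u-p+\delta).
$$
Since $\delta\le\lambda_n/\sqrt n\le p$, they lie on opposite sides of $u$. For large $s$ we have $\Lambda\ge1-\eta$ on both. The values of $p$ at two kept representatives differ by more than $(2l-1)2^{-k/2}\ge2\delta$, so all these intervals are disjoint.

Define $(U_i)_{i\in B_s}$ by Lemma 1.7 with $q=q_l$. In (1.8) the mean is at most $(1+o(1))(1-\eta)^2l^2/2$ and the variance is $O(l^2)$, whereas $\ln(1/(4q))=(1-\eta)l^2/2$. By Chebyshev's inequality, $P(G)\to1$ as $s\to\infty$.

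*Step 3: the effect on $R$.* Suppose that the variables outside $B_s$ are uniform ND and independent of the construction in $B_s$. Let $\tilde U$ be the sequence with this block replaced by $Y$. It is uniform ND and independent of $I$.

Fix a kept representative $n$ and put $t=u+p+(1-3\eta)\delta$. Suppose that $G$ occurs and that the label $I$ selects $n$. In passing from $\tilde U$ to $U$, no point enters $(u,t]$, and all points of the block in $(t-(1-\eta)\delta,\,t]$ leave it. So $\#\{i\le n:U_i\in(u,t]\}$ is at most
$$
Z=\#\{i\le n:\tilde U_i\in(u,t]\}-\#\{i\in B_s:Y_i\in(t-(1-\eta)\delta,\,t]\}.
$$
Without any conditioning,
$$
\mathbb EZ\le m_n+n\delta\big(1-3\eta-(1-\eta)^2\big)\le m_n-\eta n\delta,\qquad\operatorname{Var}Z\le4n.
$$
Hence $P(Z\ge m_n)=O(l^{-2})$. If $Z<m_n$, then $V^+>t$ or $R=\infty$. The same argument applies to the left of $u$. Therefore, given that $I$ selects $n$,
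$$
pR_{n,m_n}\ge(1-3\eta)\delta\ge(1-5\eta)\sigma\lambda_n/\sqrt n\tag{1.10}
$$
except with probability at most $P(G^c)+O(l^{-2})$. This bound tends to zero as $s\to\infty$, uniformly in the representative and in the law outside $B_s$.

*Step 4: the sequence.* Let $H=\ln(2/\eta)$. By (1.9), we can take finitely many arbitrarily large $s$ with $H\le\sum N_sq_{l(s)}\le H+1$. Construct their blocks independently. All their labels vanish with probability at most $e^{-H}=\eta/2$. Some label selects a representative at which (1.10) fails with probability at most $(H+1)o(1)$, which is at most $\eta/2$ if the values of $s$ are large enough. So, with probability at least $1-\eta$, (1.10) holds at one of these representatives.

Repeat this independently for a sequence $\eta\downarrow0$, on successively later blocks. Fill the unused indices with independent uniform variables. The events just obtained have probabilities tending to one, so infinitely many of them occur almost surely. $\square$

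**Lemma 1.9.** *Let $W$ be Lipschitz on $[0,1]$, with $|W|\le\delta\Lambda$, $|W'|\le1/5$ and $\delta|\Lambda'|\le1/5$. There is a pair $(\xi,\zeta)$ in $[0,1]^2$ with absolutely continuous marginals such that $\xi$, $\min(\xi,\zeta)$ and $\max(\xi,\zeta)$ have densities $1+W'$, $1+\delta\Lambda'$ and $1-\delta\Lambda'$, respectively.*

*Proof.* The functions $\phi_1=\delta\Lambda+W$ and $\phi_2=\delta\Lambda-W$ are nonnegative and vanish at $0$ and $1$. So the measures with densities $(\phi_i')_+$ and $(\phi_i')_-$ have equal mass, and their distribution functions differ by $\phi_i\ge0$. Their quantile coupling $\pi_i$ is carried by $\{(s,t):s\le t\}$ and satisfies $\pi_i\{s\le v<t\}=\phi_i(v)$.

Let the law of $(\xi,\zeta)$ be the sum of three measures: $\pi_1$, the reflection of $\pi_2$ in the diagonal, and the measure on the diagonal with density $1+W'-(\phi_1')_+-(\phi_2')_-\ge0$. Both marginals are absolutely continuous, and $P(\xi\le v)=v+W(v)$. Moreover,
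$$
\begin{aligned}
P(\min(\xi,\zeta)\le v)&=v+W(v)+\phi_2(v)=v+\delta\Lambda(v),\\
P(\max(\xi,\zeta)\le v)&=v+W(v)-\phi_1(v)=v-\delta\Lambda(v).\qquad\square
\end{aligned}
$$

## 2. Main Results

Fix $0<\beta<2$ and $M>0$, and recall that $\sigma^2=F(x)(1-F(x))$. No monotonicity or other regularity of $m_n$ or $\tau_n$ is assumed unless stated.

**Theorem 2.1.** *Let $m_n/n\to0$, and let $\{\tau_n\}$ be positive and bounded. Then*
$$
f_n(x)-f(x)=o(\tau_n)\quad\text{a.s.}\tag{2.1}
$$
*holds for every ND sequence with common density in $\mathcal H(\beta,M)$ if and only if*
$$
(m_n/n)^\beta=o(\tau_n)\tag{2.2}
$$
*and*
$$
\sum_C\max_{n\in C}\exp\Big\{-\varepsilon\frac{\tau_n^2m_n^2}n\Big\}<\infty\quad\text{for every }\varepsilon>0.\tag{2.3}
$$

Conditions (1.2) make the series converge even when it is summed over all $n$. Thus Theorem 2.1 with $\beta=1$ contains [2, Theorem 2.2] for $f(x)>0$.

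For the next result, let $\mathcal N_k$ be the number of cells of level $k$ that occur for $\{m_n\}$, and put
$$
L_n=\ln\big(k(n)\,\mathcal N_{k(n)}\big),\qquad n\ge4.
$$

**Theorem 2.2.** *Let $f\in\mathcal H(\beta,M)$. Suppose that $\sqrt{nL_n}/m_n\to0$ and $(m_n/n)^\beta=o(\sqrt{nL_n}/m_n)$. Then every ND sequence with common density $f$ satisfies*
$$
\limsup_{n\to\infty}\frac{m_n}{\sqrt{2nL_n}}\,|f_n(x)-f(x)|\le\sigma f(x)\quad\text{a.s.}
$$
*For some ND sequence with common density $f$, equality holds almost surely.*

To state the optimal rate, put, for $n\ge3$,
$$
r_n=\Big(\frac{(\beta+1)\sigma}{\beta M}\sqrt{\frac{2\ln\ln n}n}\Big)^{1/(\beta+1)},\qquad\psi_n=Mr_n^\beta.\tag{2.4}
$$

**Theorem 2.3.** *(a) There are integers $\hat m_n$, computed from $X_1,\dots,X_n$, $x$, $\beta$ and $M$, such that every ND sequence with common density $f\in\mathcal H(\beta,M)$ satisfies*
$$
\limsup_{n\to\infty}\frac{|f_{n,\hat m_n}(x)-f(x)|}{\psi_n}\le1\quad\text{a.s.}
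$$

*(b) Let $\theta_n:\mathbb R^n\to\mathbb R$ be any Borel functions, and let $0<u<1$. There is an ND sequence with common density $f\in\mathcal H(\beta,M)$ and $F(x)=u$ such that*
$$
\limsup_{n\to\infty}\frac{|\theta_n(X_1,\dots,X_n)-f(x)|}{\psi_n}\ge1\quad\text{a.s.}
$$

**Corollary 2.4.** *Let $m_n/n\to0$, and consider all ND sequences with common density in $\mathcal H(\beta,M)$.*

*(a) We have $f_n(x)\to f(x)$ a.s. for all of them if and only if*
$$
\sum_k\exp\Big\{-\varepsilon\min_{k(n)=k}\frac{m_n^2}n\Big\}<\infty\quad\text{for every }\varepsilon>0.
$$
*This holds if $m_n/\sqrt{n\ln\ln n}\to\infty$, and fails if that ratio is bounded.*

*(b) If $m_n$ is nondecreasing, then (2.1) with $\tau_n=(\ln n/n)^{\beta/(2\beta+2)}$ fails for at least one of them.*

**Remark 2.5.** Let $m_n=\lfloor n^\alpha\rfloor$ with $1/2<\alpha\le(2\beta+1)/(2\beta+2)$. Then $\mathcal N_k\asymp2^{k(\alpha-1/2)}$, and Theorem 2.2 applies with $L_n\sim(\alpha-\frac12)\ln n$. In contrast, the choice
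$$
m_n=\big\lceil n\,(2^{-k}\ln k)^{1/(2\beta+2)}\big\rceil,\qquad k=k(n),
$$
has $\mathcal N_k\le2$. For it, (1.6) with $\lambda=2\sqrt{\ln k}$ gives the error $O((\ln\ln n/n)^{\beta/(2\beta+2)})$ a.s. This sequence drops at large powers of two, and Corollary 2.4(b) shows that some failure of monotonicity is necessary.

**Remark 2.6.** The hypothesis $f(x)>0$ is not stated in [2], but it is used in the proof there and cannot be omitted. Take $f(x+t)=|t|$ for small $|t|$, $m_n=\lceil n^{4/5}\rceil$ and $\tau_n=n^{-1/10}$. Then (1.2) holds. However, Lemma 1.5(a) with $\lambda=2\sqrt{\ln n}$ gives $V^\pm-u\sim\pm p$. Hence $f_n(x)\sim\sqrt{p/2}\sim\tau_n/\sqrt2$ a.s.

*Proof of Theorem 2.1.* Suppose first that (2.3) holds. By a diagonal argument there are $\varepsilon_k\downarrow0$ such that $\lambda_n=\varepsilon_{k(n)}\tau_nm_n/\sqrt n$ satisfies (1.4). Lemma 1.5 gives $R=o(\tau_n)$ and $\bar f-f(x)=O(p^\beta)+o(\tau_n)$. So (2.2) implies (2.1).

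If $f(x+t)=1+M|t|^\beta$ for small $|t|$, then $h_\pm\sim\pm p$ in the proof of Lemma 1.5, and $\bar f-f(x)\sim Mp^\beta/(\beta+1)$. For this density, (2.1) implies (2.2).

It remains to refute (2.1) when (2.3) fails. Take the uniform density on $[x-\frac12,x+\frac12]$. Then $u=1/2$, $f(x)=1$ and $f_n(x)=1/(1+R)$.

*Case 1: $m_n/\sqrt n\to\infty$.* Choose $\varepsilon>0$ so small that $\varepsilon\tau_n\le1$ for all $n$ and $\sum_Ca_C=\infty$, where $a_C=\max_{n\in C}\exp\{-\varepsilon^2\tau_n^2m_n^2/(2n)\}$. The series $\sum_C\min(a_C,c)$ diverges for every $c>0$. Hence there are $z_k\to\infty$ such that $\sum_C\min(a_C,e^{-z_k^2/2})=\infty$, where $k$ is the level of $C$. Lemma 1.8 applies to
$$
\lambda_n=\max\big\{\varepsilon\tau_nm_n/\sqrt n,\ \min(z_{k(n)},\,m_n/\sqrt n)\big\}.
$$
It gives an ND sequence with $\limsup R/\tau_n\ge\varepsilon\sigma$ a.s. Since $\tau_n$ is bounded, (2.1) fails.

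*Case 2: $m_n\le c\sqrt n$ infinitely often, for some $c$.* Choose such indices $n_1<n_2<\cdots$ with $n_{i-1}/\sqrt{n_i}\to0$. On the blocks $(n_{i-1},n_i]$ with $i$ large, use Lemma 1.7 independently, with
$$
N=1,\qquad\delta=4c/\sqrt{n_i},\qquad J_1^+=(u,u+\delta],\qquad J_1^-=[u-\delta,u).
$$
Put independent uniform variables at the initial indices. By (1.8), a fixed small $q>0$ gives $P(G)\ge1/2$ for all large $i$.

With probability at least $q/2$, the $i$th block has no point in $(u-\delta/2,u+\delta/2)$. An earlier observation lies there with probability at most $n_{i-1}\delta\to0$. If this interval is empty, then $R\ge1$, because $\delta\ge4p$. Thus $\liminf_iP(f_{n_i}(x)\le1/2)\ge q/2$, and (2.1) fails. $\square$

*Proof of Theorem 2.2.* The hypotheses imply $m_n/n\to0$. For $\lambda_n=\sqrt{2(1+\eta)L_n}$, the series (1.4) is
$$
\sum_k\mathcal N_k(k\mathcal N_k)^{-1-\eta}.
$$
It converges for every $\eta>0$, so (1.6) gives the upper bound. Moreover, (1.5) gives, for every ND sequence with density $f$,
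$$
f_n(x)-f(x)=-f(x)R+o(\sqrt{nL_n}/m_n)\quad\text{a.s.}
$$
For $\eta=0$ the series diverges. Take the sequence of Lemma 1.8 and put $X_i=F^{-1}(U_i)$. This sequence attains equality. $\square$

*Proof of Theorem 2.3(a).* Let $\hat r_n$ be defined by (2.4) with $K_n/n$ in place of $u$, and put $\hat p_n=f_{n,\lceil n^{3/4}\rceil}(x)\,\hat r_n$. By (1.3) and Theorem 2.1 with $\tau_n=1$, we have $\hat p_n\sim f(x)r_n$ a.s. With $k=k(n)$ and $e_k=2^{-k/(2\beta+2)}$, define
$$
i_n=\max(1,\lceil\hat p_n/e_k\rceil),\qquad\hat m_n=\lceil n\,i_ne_k\rceil.
$$
Almost surely $i_n\asymp(\ln k)^{1/(2\beta+2)}$. Hence $\hat m_n/n\sim f(x)r_n$, and eventually $(n,\hat m_n)$ belongs to the deterministic set
$$
\mathcal A=\{(n,\lceil n\,ie_{k(n)}\rceil):\ n\text{ large},\ i\in\mathbb N,\ 1\le i\le\ln k(n)\}.
$$
Each $i$ contributes at most two cells of level $k$, so there are at most $2\ln k$ in all. Thus Lemma 1.5(b) applies with $\lambda=\sqrt{2(1+\eta)\ln k}$, for every $\eta>0$. Since $\ln k\sim\ln\ln n$, letting $\eta\downarrow0$ gives
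$$
|f_{n,\hat m_n}(x)-f(x)|\le(1+o(1))\Big\{\frac\sigma{r_n}\sqrt{\frac{2\ln\ln n}n}+\frac{Mr_n^\beta}{\beta+1}\Big\}=(1+o(1))\psi_n\quad\text{a.s.}\qquad\square
$$

*Proof of Theorem 2.3(b).* After a translation we may assume $x=u$. We construct the density and the dependence together, in stages.

Call a continuous density $h$ on $[0,1]$ *admissible* if $h>1/2$, $\int_0^xh=u$, $h$ is constant near $x$, and, for some $M'<M$,
$$
|h(t)-h(x)|\le M'|t-x|^\beta\quad\text{on }[0,1].
$$
Let $F_h$ be the distribution function of $h$. For an absolutely continuous uniform ND law $\rho$ on $[0,1]^\nu$, let $P_{h,\rho}$ be its image under $F_h^{-1}$, and let $\mathbb E_{h,\rho}$ be the corresponding expectation.

For fixed $\rho$, the map $h\mapsto P_{h,\rho}$ is continuous from positive continuous densities, with the uniform norm, to laws with the total variation norm. Indeed, if $\rho$ has density $c$, then $P_{h,\rho}$ has density $c(F_h(t_1),\dots,F_h(t_\nu))\prod_ih(t_i)$. The claim is clear for continuous $c$. The general case follows by approximation, because this transformation of $c$ is an $L^1$ isometry.

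The following assertion describes one stage.

*Claim.* Let $h$ be admissible, let $\rho$ be as above with $\nu\ge3$, let $w:\mathbb R^\nu\to[0,1]$ be Borel, and let $0<\eta<1/2$ and $\gamma>0$. There are $\nu'>\nu$, an admissible $h^*$ with $\|h^*-h\|_\infty\le\gamma$, and an absolutely continuous uniform ND law $\mu$ on $[0,1]^{\nu'-\nu}$ such that
$$
\mathbb E_{h^*,\rho\otimes\mu}\big[w\,2^{-1_E}\big]\le\tfrac{159}{160}\,\mathbb E_{h,\rho}w+\gamma.\tag{2.5}
$$
Here $w$ acts on the first $\nu$ coordinates, and
$$
E=\{z\in\mathbb R^{\nu'}:\ |\theta_n(z_1,\dots,z_n)-h^*(x)|\ge(1-\eta)^2\psi_n\text{ for some }\nu<n\le\nu'\}.
$$

Steps 1–3 prove the claim, and Step 4 iterates it.

*Step 1: perturbations of the density.* Let $g$ be even, continuous and compactly supported, with
$$
g(t)=\min(1-\eta,\,1-|t|^\beta)\ \ (|t|\le1),\qquad-\eta\le g(t)\le0\ \ (|t|>1),\qquad\int g=0.
$$
Then $|\int_0^tg|\le\beta/(\beta+1)$ and $|g(t)-g(0)|\le\min(1,|t|^\beta)$. Also $g(t)=g(0)$ when $|t|^\beta\le\eta$.

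Choose an integer $A\ge16$ so large that $n_k=A^k$ satisfies $\psi_{n_{k+1}}\le\eta^2\psi_{n_k}/4$ for all large $k$. Let $\kappa$ be a large integer. In Steps 1–3, $k$ runs over $\kappa<k\le2\kappa$, and limits are taken as $\kappa\to\infty$. Put $\nu'=n_{2\kappa}$. For signs $\omega=(\omega_k)$ define
$$
g_k(t)=(1-\eta)\psi_{n_k}\,g\Big(\frac{t-x}{r_{n_k}}\Big),\qquad h_\omega=h+\sum_k\omega_kg_k.
$$
Then $\|h_\omega-h\|_\infty\to0$ uniformly in $\omega$, and each $g_k$ has integral zero on either side of $x$.

Write $y=M|t-x|^\beta$. The quantity $|g_k(t)-g_k(x)|$ is at most $(1-\eta)\min(\psi_{n_k},y)$, and it vanishes unless $\psi_{n_k}<y/\eta$. The first $k$ satisfying this inequality contributes at most $(1-\eta)y$. All later ones together contribute at most $\eta y/2$. Hence
$$
\sum_k|g_k(t)-g_k(x)|\le(1-\eta/2)M|t-x|^\beta.
$$
This gives the required Hölder bound for $h_\omega$ on a fixed neighborhood of $x$ on which $h$ is constant. Outside that neighborhood the bound follows from $M'<M$ and uniform convergence. So all $h_\omega$ are admissible for large $\kappa$.

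*Step 2: an ND law that sometimes erases one sign.* Put
$$
\Gamma_k(t)=\int_0^tg_k,\qquad W_k=-\omega_k\,\Gamma_k\circ F_{h_\omega}^{-1},\qquad\delta_k=\sigma\sqrt{2(1-\eta)\ln\kappa/n_k}.
$$
By (2.4), $|W_k|\le(1-\eta)\sigma\sqrt{2\ln\ln n_k/n_k}$. Uniformly in $k$ and $\omega$, the support of $W_k$ shrinks to $u$, $\|W_k'\|_\infty\to0$, and $\ln\ln n_k\sim\ln\kappa$. Since $1-\eta<\sqrt{1-\eta}$, Lemma 1.9 applies to $W_k$ and $\delta_k$ for large $\kappa$.

Define vectors $Y_k^1,Y_k^2$, indexed by $\nu<i\le\nu'$, whose coordinate pairs are independent. For $i\le n_k$ the pair is a copy of $(\xi,\zeta)$ from Lemma 1.9. For $i>n_k$ both coordinates equal the same uniform variable. The two sorted vectors have densities
$$
\ell_k^\pm(y)=\prod_{\nu<i\le n_k}(1\pm\delta_k\Lambda'(y_i)).
$$
Let $q=1/(20\kappa)$ and $\ell=q\sum_k(\ell_k^++\ell_k^-)$. Let $G_k$ be the event that both sorted vectors lie in $\{\ell\le1\}$. For the resulting rearrangement pairs, $q\sum_k\Delta_k^-$ has density at most $\ell\,1\{\ell\le1\}\le1$. Lemma 1.6 gives a uniform ND law
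$$
\mu_\omega\ge q\sum_kP(G_k,\,Y_k^1\in\cdot\,).\tag{2.6}
$$
It is absolutely continuous, because the laws of all $Y_k^1$ and $Y_k^2$ are.

We show that, for large $\kappa$ and all $k$ and $\omega$,
$$
P(G_k^c)\le1/4.\tag{2.7}
$$
Fix a sign $a$. Under the density $\ell_k^a$, the variable $\ln\ell_k^a$ has mean $(1-\eta+o(1))\ln\kappa$ and variance $O(\ln\kappa)$, by (1.7). So $q\ell_k^a\to0$ in probability, uniformly in $k$.

For the other terms of $\ell$ we use
$$
\int\ell_k^a\ell_j^b=\big(1+ab\,\delta_j\delta_k/\sigma^2\big)^{\min(n_j,n_k)-\nu}.
$$
This is at most $1$ if $b=-a$. If $b=a$, it is at most $\kappa^{2\cdot4^{-|j-k|}}$, because $A\ge16$. That bound is at most $\kappa^{1/2}$ for $j\ne k$, and is $1+o(1)$ for $|j-k|\ge\ln\kappa$. So the mean of $\ell-q\ell_k^a$ under $\ell_k^a$ is at most
$$
q\big(2\kappa(1+o(1))+2\kappa^{1/2}\ln\kappa\big)=\tfrac1{10}+o(1).
$$
By Markov's inequality, each sorted vector lies in $\{\ell>1\}$ with probability at most $1/10+o(1)$. This proves (2.7).

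*Step 3: the error of the estimator.* The coordinates $i\le n_k$ of $F_{h_\omega}^{-1}(Y_k^1)$ are independent, with distribution function $F_{h_\omega}-\omega_k\Gamma_k$. This function does not depend on $\omega_k$.

Fix the first $\nu$ observations $z\in\mathbb R^\nu$, and evaluate $\theta_{n_k}$ at $z$ followed by these coordinates. Changing $\omega_k$ leaves the law of the result unchanged, but moves $h_\omega(x)$ by $2g_k(x)=2(1-\eta)^2\psi_{n_k}$. So, on average over $\omega$, the error is at least $(1-\eta)^2\psi_{n_k}$ with probability at least $1/2$.

Let $E_\omega$ be the set $E$ defined with $h^*=h_\omega$. By (2.6) and (2.7), for every $z$,
$$
2^{-\kappa}\sum_\omega\mu_\omega\{y:(z,F_{h_\omega}^{-1}(y))\in E_\omega\}\ge q\kappa\big(\tfrac12-\tfrac14\big)=\tfrac1{80}.
$$
Replacing the law $P_{h_\omega,\rho}$ of the first $\nu$ observations by $P_{h,\rho}$ costs $o(1)$ in total variation, uniformly in $\omega$. Therefore
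$$
2^{-\kappa}\sum_\omega\mathbb E_{h_\omega,\rho\otimes\mu_\omega}\big[w\,2^{-1_{E_\omega}}\big]\le\tfrac{159}{160}\,\mathbb E_{h,\rho}w+o(1).
$$
For large $\kappa$, some $\omega$ satisfies (2.5). The claim is proved.

*Step 4: iteration.* Start from $h_0=1$, $\nu_0=3$, $\rho_0=\mathrm{Leb}$ and $w_0=1$. Apply the claim repeatedly with $\eta_i\downarrow0$. This gives admissible densities $h_i$, laws $\rho_i=\rho_{i-1}\otimes\mu_i$ on $[0,1]^{\nu_i}$, sets $E_i$, and functions $w_i=w_{i-1}2^{-1_{E_i}}$. Taking $\gamma$ small at each stage, we keep
$$
\mathbb E_{h_i,\rho_i}w_i<2\big(\tfrac{159}{160}\big)^i.\tag{2.8}
$$

After stage $i$, choose $0<\gamma_i\le\eta_i\min_{3\le n\le\nu_i}\psi_n$ so small that (2.8) remains true when $h_i$ is replaced by any continuous density within uniform distance $\gamma_i$. This is possible by the continuity in total variation. Make the later changes of the density so small that their uniform norms sum to at most $\gamma_i$.

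Then $h_i$ converges uniformly to a density $f\in\mathcal H(\beta,M)$ with $F(x)=u$ and $\|f-h_i\|_\infty\le\gamma_i$. Let $\{U_n\}$ have law $\rho_0\otimes\mu_1\otimes\mu_2\otimes\cdots$, and put $X_n=F^{-1}(U_n)$. This sequence is ND with common density $f$. For it, $w_i$ is nonincreasing in $i$ and $\mathbb Ew_i\to0$. So $w_i\to0$ a.s., which means that infinitely many $E_i$ occur. On $E_i$, some $n>\nu_{i-1}$ satisfies
$$
|\theta_n(X_1,\dots,X_n)-f(x)|\ge\big((1-\eta_i)^2-\eta_i\big)\psi_n.
$$
This proves part (b). $\square$

*Proof of Corollary 2.4.* (a) Apply Theorem 2.1 with $\tau_n=1$, and put $v_k=\min_{k(n)=k}m_n^2/n$. In the cell $(k,j)$ we have $m_n^2/n\ge\max(j^2,v_k)$. So the contribution of level $k$ to (2.3) lies between $e^{-\varepsilon v_k}$ and $e^{-\varepsilon v_k/2}\sum_{j\ge0}e^{-\varepsilon j^2/2}$. This proves the criterion. The last assertion follows from $\ln\ln n\sim\ln k(n)$.

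(b) Put $a=1/(2\beta+2)<1/2$ and $p_n=m_n/n$, and suppose that (2.2) and (2.3) both hold. By (2.2), $p_n=o((\ln n/n)^a)$, and hence $\tau_n^2m_n^2/n=o(\ln n)$. By (2.3), $\tau_n^2m_n^2/n\to\infty$. Together these give $p_n=n^{-a+o(1)}$. In particular, $p_{2^{k+1}}\le2^{-a/2}p_{2^k}$ for infinitely many $k$.

Since $m_n$ is nondecreasing, $p_n-p_{n+1}\le1/n$ for large $n$. So $p_n$ cannot skip a cell while decreasing. For the levels just found,
$$
\mathcal N_k\ge(1-2^{-a/2})2^{k/2}p_{2^k}-2=2^{k(1/2-a+o(1))}.
$$
Each cell of level $k$ contributes $e^{-o(k)}$ to (2.3), so the series diverges. This contradiction and Theorem 2.1 complete the proof. $\square$

## References

[1] J. Yu, "Consistency of an alternative nearest neighbor probability density function estimator," Statistical Research Report, University of Umeå, 1986.

[2] X. Zeng and Q. Wu, "The rate of strong consistency of the nearest neighbor density estimator for negatively dependent random variables," *ISRN Applied Mathematics*, 2012.

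[3] D. O. Loftsgaarden and C. P. Quesenberry, "A nonparametric estimate of a multivariate density function," *Annals of Mathematical Statistics*, vol. 36, pp. 1049–1051, 1965.

[4] D. S. Moore and J. W. Yackel, "Consistency properties of nearest neighbor density function estimators," *Annals of Statistics*, vol. 5, pp. 143–154, 1977.

[5] P. Hall, "Laws of the iterated logarithm for nonparametric density estimators," *Zeitschrift für Wahrscheinlichkeitstheorie und Verwandte Gebiete*, vol. 56, pp. 47–61, 1981.

[6] S. C. Yang, "Consistency of nearest neighbor estimator of density function for negative associated samples," *Acta Mathematicae Applicatae Sinica*, vol. 26, pp. 385–394, 2003.

[7] X. Wang and S. Hu, "The consistency of the nearest neighbor estimator of the density function based on WOD samples," *Journal of Mathematical Analysis and Applications*, vol. 429, pp. 497–512, 2015.

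[8] W. Wang and Y. Wu, "Consistency of nearest neighbor estimator of density function for m-END samples," *Brazilian Journal of Probability and Statistics*, vol. 36, pp. 369–384, 2022.

[9] P. Ba, Z. Feng, J. Shi, and Y. Lyu, "Uniform strong convergence of kernel-type estimators for m-LENQD sequences with applications," arXiv:2610.36496, 2026.

[10] G. G. Lorentz, "An inequality for rearrangements," *American Mathematical Monthly*, vol. 60, pp. 176–179, 1953.

[11] A. H. Tchen, "Inequalities for distributions with given marginals," *Annals of Probability*, vol. 8, pp. 814–827, 1980.

[12] P. Assouad, "Deux remarques sur l'estimation," *Comptes Rendus de l'Académie des Sciences, Série I*, vol. 296, pp. 1021–1024, 1983.

[13] A. P. Korostelev, "An asymptotically minimax regression estimator in the uniform norm up to exact constant," *Theory of Probability and Its Applications*, vol. 38, pp. 737–743, 1993.

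[14] D. L. Donoho, "Asymptotic minimax risk for sup-norm loss: solution via optimal recovery," *Probability Theory and Related Fields*, vol. 99, pp. 145–170, 1994.

[15] R. H. Farrell, "Asymptotic behavior of expected sample size in certain one sided tests," *Annals of Mathematical Statistics*, vol. 35, pp. 36–72, 1964.

[16] A. Bozorgnia, R. F. Patterson, and R. L. Taylor, "Limit theorems for ND r.v.'s," Technical Report, University of Georgia, 1993.
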